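# Serving Content without Spare Servers: the Price of Unknown Demand at Full Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the content delivery model of Moharir, Ghaderi, Sanghavi and Shakkottai. Each of $n$ servers stores one content and serves one request at a time, and there are more than $n$ contents. Requests are Poisson, service times are exponential with mean one, and each content initiates random popularity swaps at a fixed rate $\nu\ge0$. The MYOPIC policy keeps recently requested contents on idle servers. Its known analysis needs Zipf popularities and a constant fraction of spare servers. We ask what happens at full load, when there are no servers to spare.

We compare long-run deferral rates with those of GENIE, the policy that always knows the current popularities, and allow an additive $O(\sqrt n)$ term. Over all popularity distributions, the competitive ratio of MYOPIC at full load is at most $\kappa+2\nu$, where $\kappa=1.4776\ldots$ solves $(\kappa-1)^2e^\kappa=1$. For $\nu=0$ it is exactly $\kappa$. For $\nu\ge0.54$ it is exactly $1+2\nu$, and no policy that does not observe the swaps has a smaller ratio. Among loads tending to one from below, MYOPIC is within a constant factor of GENIE for all distributions if and only if the spare capacity is $O(\sqrt n)$.

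## I. Introduction

The servers of a content delivery system both hold content and transmit it. Moharir, Ghaderi, Sanghavi and Shakkottai [1] introduced a model in which these two tasks share the same $n$ servers. A request is served if its content is on an idle server. Otherwise it is *deferred* to a costly back-end. Popularities are unknown and change with time.

Two adaptive policies are studied in [1]. MYOPIC places the most recently requested contents on the idle servers. GENIE is told the popularities, and places the most popular contents there. Under Zipf demand with exponent $\beta>1$ and a fixed load below one, MYOPIC defers $O(n^{1/\beta})$ requests in an interval of constant length, while the lower bound for GENIE is $\Omega(n^{2-\beta})$. These bounds are polynomially far apart. The upper bound rests on having $\Theta(n)$ idle servers, enough to hold every content requested in the interval.

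This suggests a question. *MYOPIC acts on what it has learned only through its idle servers. How does it perform when there are no servers to spare?* One might expect it to do badly. When the number of idle servers dips, MYOPIC loses contents, and it usually pays a deferral to recover one. GENIE reloads them for free.

We show that full load is in fact the regime in which MYOPIC stays close to GENIE. The reason is a feedback effect. A deferred request occupies no server, so for every policy

$$\text{mean number of idle servers}=\text{spare capacity}+\text{deferral rate}.\tag{1}$$

At full load, a policy that defers twice as many requests as GENIE also has twice as much room to store contents.

### A. Contributions

**Structural Contribution:** Suppose that some servers are set aside as a least-recently-used (LRU) cache, and the rest serve the cache hits. Starting from idle servers, MYOPIC does at least as well as every such split, on every request sequence (Theorem 1). This bounds its deferrals by the solution of one scalar equation (Theorem 2). For fixed popularities, the bound is asymptotically exact above an explicit noise level (Theorem 5).

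**Analytical Contributions:** We compare MYOPIC with GENIE for every popularity distribution and every load up to one (Theorem 3). For changing popularities and loads tending to one, we prove a converse for all policies that must infer demand from requests (Theorem 4). At full load and for $\nu\ge0.54$, the two bounds meet. The price of unknown demand is then exactly $1+2\nu$, and MYOPIC attains it (Corollary 1). For $0<\nu<0.54$ we determine the price only to within an additive $0.478$.

### B. Organization and Basic Notations

Section II describes the model, and Section III states the results. Proofs are in Section IV. Related work and conclusions follow.

We write $x^+=\max\{x,0\}$ and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$. As $n\to\infty$, $a\ll b$ means $a/b\to0$, and $a\sim b$ means $a/b\to1$. The rate $\nu$ is fixed. Implied constants may depend on $\nu$ and on constants in the hypotheses, but not otherwise on the catalog or the popularities.

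## II. Setting and Model

The model is that of [1], without the Zipf assumption and with full load allowed.

### A. Server, Storage and Service Model

There are $n$ servers and $m>n$ content types. Each server stores one type. A request is assigned to an idle server that stores its type if there is one, and is deferred otherwise. Service times are independent exponentials with mean one. The type on an idle server can be changed instantly and at no cost.

### B. Content Request Model

**Assumption 1.** There are $m$ *ranks*, each held by one type. Requests for the holder of rank $i$ form a Poisson process of rate $\lambda_i$, independently over ranks, where
$$\lambda_1\ge\dots\ge\lambda_m>0,\qquad \lambda=\sum_i\lambda_i\le n .$$

The *spare capacity* is $s=n-\lambda$. *Full load* means $s=0$.

### C. Changes in Popularity

We use the Continuous Change Model of [1]. At rate $\nu$, each type swaps ranks with a uniformly chosen other type. Put $\mu=2\nu$. Each pair of ranks then swaps holders at rate $\mu/(m-1)$, and each rank changes holder at rate $\mu$. The case $\nu=0$ describes one block of the Block Change Model of [1].

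### D. Policies and Performance Metric

Let $K(t)$ and $X(t)=n-K(t)$ be the numbers of idle and busy servers.

**MYOPIC.** After a request is assigned or deferred, suppose that there are idle servers but none stores the requested type. MYOPIC then writes this type on one of them. If some type is on several idle servers, it overwrites one such copy. Otherwise it overwrites the least recently requested type on the idle servers. Ties are broken by any rule that uses only the observed past.

**GENIE.** At all times, the idle servers store the holders of ranks $1,\dots,K(t)$.

A policy is *blind* if it observes only the times and types of past requests and the past departures. It may be randomized, and it may know $\nu$, the rates $\lambda_i$ and the initial ranking. MYOPIC is blind and uses none of this side information.

Let $D^{\mathcal A}(T)$ be the number of requests that policy $\mathcal A$ defers by time $T$. Its *deferral rate* $d^{\mathcal A}$ is the long-run value of $\mathbb E D^{\mathcal A}(T)/T$. Our upper bounds hold for the limit superior and our lower bounds for the limit inferior. We write
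$$d=d^{\mathrm{MYOPIC}},\qquad g=d^{\mathrm{GENIE}} .$$
Under GENIE, $K(t)$ is a birth–death chain whose rates do not involve $\nu$. Hence $g$ does not depend on $\nu$.

## III. Main Results and Discussion

Theorem 1 is deterministic. All other results assume the model of Section II.

### A. MYOPIC versus a Dedicated Cache

A *split system* with parameter $h\in\{0,\dots,n\}$ has a cache and a pool. The cache holds the $h$ types most recently requested since time $0$, or all of them if there are fewer. The pool has $n-h$ servers, each able to serve any type. A request can be served only if it is a cache hit and a pool server is free. The system may also defer such requests, by any rule.

**Theorem 1.** *Fix any sequence of request times and types, and any positive numbers $\sigma_1,\sigma_2,\dots$. Let the $l$-th service last $\sigma_l$, both under MYOPIC and in a split system with parameter $h$. Suppose that MYOPIC begins with $x$ services started at time $0$, and the split system with $\min\{x,n-h\}$. Then for all $t$,*
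$$D^{\mathrm{MYOPIC}}(t)\le D^{\mathrm{split}}(t)+(x+h-n)^+ .$$

When all servers start idle, MYOPIC therefore matches the best split chosen in hindsight.

Let $w(\tau)$ be the expected number of distinct types requested in an interval of length $\tau$. Its derivative $w'(\tau)$ is the rate of requests whose type was not requested in the preceding $\tau$ time units [2]. Lemma 3 shows that $w$ increases from $0$ to $m$, while $w'$ decreases to $0$. There is thus a unique $\tau^*>0$ with

$$w(\tau^*)=s+w'(\tau^*).\qquad\text{We put } d^*=w'(\tau^*).\tag{2}$$

This is (1) for a system whose idle servers hold exactly the types requested in the last $\tau^*$ time units. By monotonicity, for every $\tau$,

$$\min\{w'(\tau),\,w(\tau)-s\}\le d^*\le\max\{w'(\tau),\,w(\tau)-s\}.\tag{3}$$

**Theorem 2.** *Let $\mathcal E=\sqrt n+\sqrt{(s+d^*)\log n}$. From any initial state and for all $T$,*
$$\mathbb E D^{\mathrm{MYOPIC}}(T)\le Td^*+2(s+d^*)+O\big((T+1)\mathcal E\big).$$
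*In particular, $d\le d^*+O(\mathcal E)$.*

Since the initial state is arbitrary, the bound applies to every block of the Block Change Model.

### B. MYOPIC versus GENIE

Define
$$k=s+g,\qquad G=g+2\nu k .$$
By (1), GENIE stores $k$ ranks on average, and each changes holder at rate $2\nu$. So $G$ is what GENIE would pay if every such change cost one deferral.

**Theorem 3.** *Let $r>1$ be the solution of*
$$(r-1)(rG-g)\,e^r=k.\tag{4}$$

*(i) For all $\nu\ge0$, we have $d^*\le rG$.*

*(ii) For $\nu\ge0.54$, we have $d^*\le G$.*

For $\nu=0$, equation (4) reads $(r-1)^2e^r=1+s/g$. The factor $r$ then depends on the distribution only through $s/g$. It is smallest at full load, where it equals $\kappa$.

### C. Matching Lower Bounds

Near full load, no blind policy can improve on Theorem 3(ii).

**Theorem 4.** *Let $\nu>0$. Let $s\ge0$ and $\gamma>0$ depend on $n$, with $\sqrt n\ll s+\gamma\ll n$. For any $m>n$, there are rates with $g=\gamma+O(\sqrt n)$ under which every blind policy has $d^{\mathcal A}\ge(1-o(1))G$.*

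For fixed popularities, both (2) and (4) are sharp.

**Theorem 5.** *Let $\nu=0$.*

*(i) For any rates with $d^*\gg\sqrt n+(ns)^{1/3}$, we have $d\sim d^*$.*

*(ii) Let $\gamma\gg\sqrt n+(ns)^{1/3}$ and $s+\gamma\ll n$. For any $m>n$, there are rates with $g\sim\gamma$ and $d\sim rg$, where $r$ solves (4).*

### D. The Price of Unknown Demand

The *competitive ratio at full load* of a policy is the infimum of the numbers $R$ such that
$$d^{\mathcal A}\le Rg+O(\sqrt n)$$
uniformly over all catalogs and rates with $\lambda=n$. The additive term has the order of the Erlang loss, which remains even if every server can serve every type.

**Corollary 1.** *The competitive ratio of MYOPIC at full load is at most $\kappa+2\nu$. It equals $\kappa$ for $\nu=0$, and it equals $1+2\nu$ for $\nu\ge0.54$. For $\nu>0$, no blind policy has a ratio below $1+2\nu$.*

For $\nu\ge0.54$, MYOPIC is therefore minimax optimal. No estimator of popularity improves its worst case, even with knowledge of $\nu$ and the rates.

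The next result has no additive term.

**Corollary 2.** *If $s=O(\sqrt n)$, then $d=O(g)$ uniformly over all rates. If $\sqrt n\ll s\ll n$, there are rates with $d/g\to\infty$. When $\nu>0$, these rates can be chosen so that $d^{\mathcal A}/g\to\infty$ for every blind policy.*

The boundary is the square-root staffing scale of Halfin and Whitt [3].

**Corollary 3.** *At full load, let $\lambda_i\propto i^{-\beta}$ with fixed $\beta>1$. Then $d$ and $g$ are both $\Theta(n^{1/\beta}+\sqrt n)$. If $\nu=0$ and $\beta<2$, then*
$$d/g\to\Gamma(1-1/\beta)\,(1-1/\beta)^{1/\beta}.$$

Thus the order $n^{1/\beta}$ obtained in [1] survives the removal of all spare capacity exactly when $\beta\le2$. For the video-on-demand value $\beta=1.2$ discussed in [1], the limiting ratio is about $1.25$.

## IV. Proofs of Main Results

### A. Preliminaries

Let $M(t)$ be the total current request rate of the types that are on no idle server. Write $\langle Z\rangle=T^{-1}\int_0^T\mathbb E Z(t)\,dt$. Requests are deferred at rate $M$ and accepted at rate $\lambda-M$, and services end at rate $X$. Hence

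$$\mathbb E D(T)/T=\langle M\rangle=\langle K\rangle-s+O(n/T),\tag{5}$$

which is (1).

Let $F(j)=\sum_{i>j}\lambda_i$, interpolated linearly between integers. This function is convex and nonincreasing. Let $g_0$ be the unique solution of $g_0=F(s+g_0)$.

**Lemma 1.**

*(a) Every policy has $d^{\mathcal A}\ge g_0$. If $s=O(\sqrt n)$, every policy has $d^{\mathcal A}=\Omega(\sqrt n)$.*

*(b) $g\le g_0+\sqrt n$.*

*(c) Let $a\ge0$ and $\varepsilon=\limsup_{t\to\infty}\mathbb E[(a-M(t))^+;\,K(t)\le s+a]$. Then $d^{\mathcal A}\ge a-\varepsilon-2\sqrt n$.*

*Proof.* (a) We always have $M\ge F(K)$. Jensen's inequality and (5) give the first claim. Since the acceptance rate is at most $\lambda$, $X$ is stochastically dominated by the occupancy of an Erlang loss system with $n$ servers and arrival rate $\lambda$. By (5), $d^{\mathcal A}$ is at least the loss rate of that system. That rate is at least $\lambda e^{-\lambda}\lambda^n/n!$, which is $\Omega(\sqrt n)$ when $s=O(\sqrt n)$.

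(b) Consider GENIE in stationarity, and let $Y=K-s-g_0$. Its drift is $s-K+F(K)$, which is at most $-Y$ when $Y\ge0$. It makes unit jumps at total rate at most $2n$. So the drift of $(Y^+)^2$ is at most $-2(Y^+)^2+2n$. It follows that $\mathbb E(Y^+)^2\le n$ and $g-g_0=\mathbb EY\le\sqrt n$.

(c) Put $x_0=\lambda-a$, so that $K\le s+a$ means $X\ge x_0$. Let
$$\psi(x)=\min\{1,(x-x_0)^+/\sqrt n\},\qquad \phi(x)=\sum_{y=0}^{x-1}\psi(y).$$
The drift of $\phi(X)$ is
$$(\lambda-M)\psi(X)-X\psi(X-1)\le\big[(a-M)-(X-x_0)\big]\psi(X)+\sqrt n .$$
Since $\phi(X)$ is bounded, $\limsup_T\langle(X-x_0)\psi(X)\rangle\le\varepsilon+\sqrt n$. Also $x-x_0\le(x-x_0)\psi(x)+\sqrt n$ for all $x$. Therefore $\limsup_T\langle X\rangle\le\lambda-a+\varepsilon+2\sqrt n$, and (5) gives the claim. ∎

### B. Proof of Theorem 1

Order the types requested since time $0$ from most to least recent. Let $c(t)$ be the largest $c$ such that MYOPIC has each of the first $c$ types on an idle server. Then $c\le K$, and departures do not decrease $c$. A prime denotes the value just after an arrival. Departures at the same instant are processed first.

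**Lemma 2.** *At an arrival, let $\chi=0$ if the requested type is among the first $c$, and $\chi=1$ otherwise. Then $c'\ge\min\{c+\chi,K'\}$. A deferred request has $\chi=1$.*

*Proof.* The second claim is immediate. For the first, assume $K'\ge1$. Let $P$ be the set of the first $c$ types, and let $i$ be the requested type. Then $P\cup\{i\}$ is the set of the first $c+\chi$ types in the new order.

After the assignment, all of $P\setminus\{i\}$ is still on idle servers, and MYOPIC ensures that $i$ is too. So $c'\ge c+\chi$, unless the last idle copy of a type in $P\setminus\{i\}$ is overwritten. That happens only if the idle servers hold no duplicate and no type outside $P$. They then hold exactly $P\setminus\{i\}$, and its least recent member is replaced by $i$. In this case $c'=K'$. ∎

*Proof of Theorem 1.* Let $\hat c\le h$ be the number of types in the cache of the split system. Let $\Delta(t)$ be the number of services started by MYOPIC minus the number started by the split system. We show by induction over arrivals that

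$$\Delta\ge0\quad\text{and}\quad c\ge\hat c-\Delta.\tag{6}$$

Both hold at time $0$, and departures preserve them.

If $\Delta\ge0$ throughout $[0,t]$, each service started by the split system starts, and hence ends, no later under MYOPIC. So MYOPIC has completed at least as many services, and $X(t)\le n-h+\Delta(t)$. Therefore

$$K(t)\ge\hat c(t)-\Delta(t).\tag{7}$$

Assume (6) up to an arrival. If $\Delta=0$ and the split system serves the request, its type is among the first $\hat c\le c$, so MYOPIC serves it too. Thus $\Delta'\ge0$, and (7) holds after the arrival.

Let $\delta$ and $\hat\delta$ indicate a deferral by MYOPIC and by the split system. Then $\Delta'=\Delta+\hat\delta-\delta$. The cache grows only on a miss, so $\hat c'\le\hat c+\hat\delta$. Hence
$$c+\chi\ge c+\delta\ge\hat c-\Delta+\delta\ge\hat c'-\Delta'.$$
With (7) and Lemma 2, this gives $c'\ge\hat c'-\Delta'$ and completes the induction. Finally,
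$$D^{\mathrm{MYOPIC}}(t)-D^{\mathrm{split}}(t)=\Delta(0)-\Delta(t)\le(x+h-n)^+ .\qquad∎$$

### C. Proof of Theorem 2

The proof has three steps.

1. We prove concentration for the set of recently requested types (Lemma 3).
2. We choose a cache slightly larger than $s+d^*$, and show that its miss rate rarely exceeds $d^*$ by much.
3. We thin the requests so that the pool sees a Poisson stream, and apply Theorem 1.

For $t\ge\tau$, let $B_i(t,\tau)$ indicate that the type holding rank $i$ at time $t$ was not requested in $(t-\tau,t]$. The law of this vector does not depend on $t$. Put
$$q_i(\tau)=\mathbb EB_i,\qquad W(t,\tau)=\sum_i(1-B_i),\qquad U(t,\tau)=\sum_i\lambda_iB_i .$$
Thus $\mathbb EW=w(\tau)$.

A law on $\{0,1\}^m$ is *strongly Rayleigh* if its generating polynomial $\mathbb E\prod_i z_i^{B_i}$ is nonzero whenever all $z_i$ have positive imaginary part. We use the following facts from [4]. The class is closed under limits. It is also closed under taking a convex combination of a law and its image under a transposition of coordinates. Under such a law, distinct coordinates have nonpositive covariance, and the sum of the coordinates is distributed as a sum of independent Bernoulli variables.

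**Lemma 3.**

*(a) $w'(\tau)=\mathbb EU$. This function is positive, decreasing and convex. As $\tau\to\infty$, $w'\to0$ and $w\to m$.*

*(b) $W$ is distributed as a sum of independent Bernoulli variables, and $\operatorname{Var}U\le-w''(\tau)+\mu n$.*

*(c) For every $i$,*
$$\lambda_iq_i(\tau)\le\frac{\mu\lambda_i+\lambda_i^2e^{-(\lambda_i+\mu)\tau}}{\lambda_i+\mu}\le\mu+\lambda_ie^{-\lambda_i\tau}.$$

*Proof.* Fix the left end of the window and let $\tau$ grow. Then $(B_i)$ is a Markov chain started from the all-ones vector $\mathbf 1$. Coordinate $i$ is set to zero at rate $\lambda_i$, and each pair of coordinates is exchanged at rate $\mu/(m-1)$. Hence

$$q_i'=-\lambda_iq_i+\frac{\mu}{m-1}\sum_{l\ne i}(q_l-q_i)\le-\lambda_iq_i+\mu(1-q_i).\tag{8}$$

Integrating the inequality gives (c). Summing the equality gives $w'=\sum_i\lambda_iq_i$.

The equality has the form $q'=-Qq$, with $Q$ symmetric and positive definite. So $m-w(\tau)=\mathbf 1^{\mathsf T}e^{-\tau Q}\mathbf 1$ is a nonnegative combination of decaying exponentials. This proves (a).

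For (b), run one kind of transition at a time. Exchanges of one pair produce a convex combination of the kind described above. Zeroing coordinate $i$ substitutes $p+(1-p)z_i$ for $z_i$, for some $p\in[0,1)$, and this preserves the upper half-plane. By the Lie product formula, $(B_i)$ is strongly Rayleigh. This argument is from [4], [5]. The claim about $W$ follows, and by (8),
$$\operatorname{Var}U\le\sum_i\lambda_i^2q_i\le-\sum_i\lambda_iq_i'+\mu\lambda\le-w''+\mu n.\qquad∎$$

*Proof of Theorem 2.* Put $\tau=\tau^*+n^{-1/2}$. Since $w'\le n$,
$$s+d^*\le w(\tau)\le s+d^*+\sqrt n .$$
By Lemma 3(b) and Bernstein's inequality, there is an integer $h$ with
$$w(\tau)\le h\le s+d^*+O(\mathcal E),\qquad \mathbb P(W(t,\tau)>h)\le1/n .$$
Let $a=h-s$, so that $d^*\le a\le d^*+O(\mathcal E)$. If $h\ge n$, then $a\ge\lambda$ and the theorem is trivial. Otherwise, consider a split system with parameter $h$. Its pool has $N=n-h=\lambda-a$ servers.

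*The cache.* Let $L(t)$ be the total request rate of the types outside the cache. For $t\ge\tau$, we have $L\le U$ on the event $W\le h$. Hence
$$\mathbb E(L-a)^+\le1+\mathbb E(U-d^*)^+ .$$
Let $b=d^*-\mathbb EU\ge0$. Convexity of $w'$ gives $-w''(\tau)\le b\sqrt n$. Using $(y-z)^+\le y^2/(4z)$ for $z>0$, we get
$$\mathbb E(U-d^*)^+\le\sqrt n+\frac{\operatorname{Var}U}{4(b+\sqrt n)}\le\sqrt n+\frac{b\sqrt n+\mu n}{4(b+\sqrt n)}=O(\sqrt n).$$
For $t<\tau$, the window $(0,t]$ gives $\mathbb EL(t)\le1+\mathbb EU(t,t)=1+w'(t)$. Since $w(\tau)\le h$,

$$\int_0^T\mathbb E(L(t)-a)^+dt\le h+O(T\sqrt n).\tag{9}$$

*The pool.* Using the value of $L$ just before each arrival, mark a hit with probability $\min\{1,N/(\lambda-L)\}$ and a miss with probability $(L-a)^+/L$. Marked requests have intensity
$$\min\{\lambda-L,\lambda-a\}+(L-a)^+=N .$$
A simple point process with constant stochastic intensity is Poisson (Watanabe's theorem, see [6]).

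Feed the marked requests to an auxiliary Erlang loss system with $N$ servers, which starts with the same services as the pool. Let the split system serve exactly the hits that the auxiliary system accepts, with the same durations. This never needs more than $N$ servers. These services take their durations in order from the i.i.d. exponential list $(\sigma_l)$. Accepted misses use a second, independent list. Every accepted request thus receives a fresh exponential duration, and MYOPIC, run with $(\sigma_l)$, has its usual law.

Let $I(t)$ be the number of idle auxiliary servers. By flow balance, the expected number of marked requests blocked by time $T$ is
$$\int_0^T\mathbb EI(t)\,dt+\mathbb EI(T)-I(0).$$
By monotonicity of the birth–death chain $I$, blocking is greatest when $I(0)=0$. In that case $\mathbb EI(t)$ is at most the stationary mean, which is $O(\sqrt N)$ by Erlang's formula. So $O((T+1)\sqrt n)$ requests are blocked in expectation.

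A request deferred by the split system is unmarked, or blocked, or a marked miss. Unmarked requests have rate $a$, and (9) bounds the marked misses. Theorem 1 adds at most $h$. Therefore
$$\mathbb ED^{\mathrm{MYOPIC}}(T)\le aT+2h+O((T+1)\sqrt n).\qquad∎$$

### D. Proof of Theorem 3

Let $\omega_i=\mathbb P(K\ge i)$ under GENIE in stationarity. By (5),
$$\sum_i\omega_i=k,\qquad\sum_i(1-\omega_i)\lambda_i=g .$$
Since $q_i\le1$,

$$w'(\tau)\le g+\sum_i\omega_i\lambda_iq_i(\tau).\tag{10}$$

Put $u=u(\tau)=k^{-1}\sum_i\omega_ie^{-\lambda_i\tau}$. By Lemma 3(c), $w'(\tau)\le G+\sum_i\omega_i\lambda_ie^{-\lambda_i\tau}$. Integrating this bound gives the first inequality below. Applying Jensen's inequality to the concave function $v\ln(1/v)$ gives the second:

$$w(\tau)\le G\tau+k(1-u),\qquad w'(\tau)\le G+\frac k\tau\,u\ln\frac1u .\tag{11}$$

(i) Let $\rho=d^*/G$, and assume $\rho>1$. At $\tau=\tau^*$, (11) reads
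$$G\tau^*\ge\rho G-g+ku,\qquad(\rho-1)G\tau^*\le ku\ln(1/u).$$
Eliminating $\tau^*$ gives
$$(\rho-1)(\rho G-g)\le ku\big(\ln(1/u)-\rho+1\big)\le ke^{-\rho},$$
because the middle expression is largest at $u=e^{-\rho}$. The left side of (4) is increasing for $r\ge1$, so $\rho\le r$.

(ii) Take $\tau=\mu k/G$. By (11), $w(\tau)\le\mu k+k=s+G$. Since $g\le k$ and $\mu\ge1.08$,
$$\mu\tau\ge\frac{\mu^2}{1+\mu}>0.56 .$$
For every $x>0$, maximizing over $x$ gives
$$x^2e^{-(x+\mu)\tau}\le\mu^2\,\frac{4e^{-2-\mu\tau}}{(\mu\tau)^2}\le\mu^2,$$
since $4e^{-2.56}<0.31<0.56^2$. Lemma 3(c) now gives $\lambda_iq_i(\tau)\le\mu$ for every $i$. By (10), $w'(\tau)\le G$, and (3) gives $d^*\le G$. ∎

### E. Proof of Theorem 4

We use two levels of popularity, and proceed as follows.

1. The types that have just become popular, and have not been requested since, carry a request rate of about $\mu(s+\gamma)$.
2. A blind policy with few idle servers stores almost none of them.
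3. Lemma 1(c) turns this into a bound on the deferral rate.

Let $j=\lceil s+\gamma\rceil$. Give the first $j$ ranks, called *hot*, the rate $x=(\lambda-\gamma)/j$. Give the others, called *cold*, the rate $y=\gamma/(m-j)$. Then $x\to\infty$ and $y\to0$. Since $F(j)=\gamma$, we have $\gamma\le g_0\le\gamma+1$. By Lemma 1,

$$\gamma\le g\le\gamma+1+\sqrt n .\tag{12}$$

Put $a=\gamma+\mu j$. Then $a=\Theta(j)$ and $a\sim G$.

Fix $t\ge1$. A swap at time $v\le t$ between a hot rank and a cold rank *promotes* the type that moves to the hot rank. Call the swap *hidden* if neither rank has a request or another swap in $(v,t]$. Distinct hidden swaps involve disjoint pairs of ranks.

Let $H$ be the number of hidden swaps. Let $H_1$ count those whose promoted type is on an idle server at time $t$. Then $M\ge\gamma-yK+x(H-H_1)$, so

$$(a-M)^+\le yK+|\mu j-xH|+xH_1 .\tag{13}$$

On the event $K\le s+a$, the first term is $o(j)$.

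For the other terms we use the Mecke formula [7]. For a Poisson process $\Pi$ with intensity measure $\Lambda$ and a function $f\ge0$, it states that
$$\mathbb E\sum_{z\in\Pi}f(z,\Pi)=\int\mathbb Ef(z,\Pi\cup\{z\})\,\Lambda(dz).$$
The analogous formula holds for ordered pairs of distinct points.

*The second term.* Hot–cold swaps occur at rate $\mu j(m-j)/(m-1)$, which lies between $(1-o(1))\mu j$ and $\mu j$. A swap at time $v$ is hidden with probability between $e^{-(x+y+2\mu)(t-v)}$ and $e^{-x(t-v)}$. Two swaps at times $v,v'$ are both hidden with probability at most $e^{-x(t-v)}e^{-x(t-v')}$. With $\bar H=\mu j/x$, it follows that
$$(1-o(1))\bar H\le\mathbb EH\le\bar H,\qquad\mathbb E[H(H-1)]\le\bar H^2 .$$
Also $\bar H\ge\mu j^2/n\to\infty$. Hence $\mathbb E(H-\bar H)^2=o(\bar H^2)$, and $\mathbb E|\mu j-xH|=o(j)$.

*The third term.* Fix the service durations and the policy's random choices. Add a swap between hot rank $i$ and cold rank $l$ at time $v$. If the added swap is hidden, it changes the type of no request up to time $t$. A blind policy is then in the same state at time $t$ with or without it. Moreover, the promoted type is the one that holds rank $l$ at time $t$ in the original process.

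So the added swap can contribute to $H_1\mathbf 1_{\{K\le s+a\}}$ only if, in the original process:

- rank $i$ has no request in $(v,t]$;
- the holder of rank $l$ at time $t$ is on an idle server; and
- $K(t)\le s+a$.

For any outcome, at most $s+a$ values of $l$ meet the last two conditions. Summing over $l$ first gives
$$\mathbb E[xH_1;\,K\le s+a]\le\frac{x\mu}{m-1}\,j(s+a)\int_0^te^{-x(t-v)}dv\le\frac{\mu j(s+a)}{m-1}=o(j).$$

These estimates are uniform in $t\ge1$ and in the policy. By (13) and Lemma 1(c),
$$d^{\mathcal A}\ge a-o(j)-2\sqrt n=(1-o(1))G.\qquad∎$$

### F. Proof of Theorem 5

MYOPIC is not exactly an LRU cache, because a departure can return an old type to the idle servers. We first show that few such types are present. We then show that they cannot noticeably lower the deferral rate.

Let $A(v,t]$ and $C(v,t]$ count the arrivals and the service completions in $(v,t]$. Put
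$$\xi=\sup_{t-\tau\le v\le t}\big(C(v,t]-A(v,t]\big).$$

**Lemma 4.** *Under MYOPIC, if $W(t,\tau)>K(t)$, then at most $\xi$ idle servers hold types that were not requested in $(t-\tau,t]$. Moreover, $\limsup_{t\to\infty}\mathbb E\xi\le4\sqrt{n\tau}$.*

*Proof.* Let $J=K-c$. Since $c\le K<W$, the first $c$ types were all requested in the window. It is therefore enough to show that $J(t)\le\xi$.

Consider an arrival with $J'>0$. Lemma 2 gives $c'\ge c+\chi$. If the request is served, $K$ drops by one. If it is deferred, $\chi=1$. In both cases $J'\le J-1$.

Suppose that $J'>0$ at every arrival in the window. By induction, the inequalities $c'\ge c+\chi$ keep $c$ at least as large as the number of types requested so far in the window. This contradicts $c(t)<W$. So there is a last arrival in the window, at time $v$ say, with $J'=0$. Each later arrival lowers $J$ by at least one, and each departure raises it by at most one. Thus $J(t)\le C(v,t]-A(v,t]\le\xi$.

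For the expectation, extend the arrival process to negative times. Attach an independent exponential duration to every request, served or not. The resulting end times form a Poisson process of rate $\lambda$. It contains every completion except those of the initial services, whose contribution vanishes as $t\to\infty$. Center this process and the arrival process, and read both backwards from $t$. By Doob's $L^2$ inequality, each has expected maximal deviation at most $2\sqrt{\lambda\tau}$ over the window. ∎

*Proof of Theorem 5(i).* The hypothesis gives $\mathcal E=o(d^*)$, so the upper bound follows from Theorem 2.

For the lower bound, concavity of $w$ gives $\tau^*\le w(\tau^*)/w'(\tau^*)=1+s/d^*$. The hypothesis then gives $\sqrt{n\tau^*}=o(d^*)$.

Fix $\eta\in(0,1/2)$, and put $a=(1-2\eta)d^*$. Choose $\tau<\tau^*$ with $w(\tau)=s+(1-\eta)d^*$, and let $\theta=\tau^*-\tau$. Since $w'\ge d^*$ on $[\tau,\tau^*]$, we have $\theta\le\eta$. Define
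$$Z=\sum_i(1-e^{-\lambda_i\theta})B_i(t,\tau).$$
As $\nu=0$, the $B_i$ are independent with means $e^{-\lambda_i\tau}$. Hence
$$\mathbb EZ=w(\tau^*)-w(\tau)=\eta d^*,\qquad\operatorname{Var}Z\le\eta d^*,\qquad\operatorname{Var}W\le s+d^*\le n .$$
By the inequalities of Chebyshev and Markov, for all large $t$, with probability $1-o(1)$ we have
$$W>s+a\quad\text{and}\quad Z-\xi\ge\eta a .$$

Suppose also that $K\le s+a$, so that Lemma 4 applies. Each term of $Z$ is at most $\min\{1,\lambda_i\theta\}$, and at most $\xi$ of the nonzero terms belong to types on idle servers. Hence $\theta M\ge Z-\xi\ge\eta a$, and so $M\ge a$.

Lemma 1(c) therefore applies with $\varepsilon=o(d^*)$, and gives $d\ge(1-2\eta-o(1))d^*$. Let $\eta\to0$. ∎

*Proof of Theorem 5(ii).* Let $\rho\ge\kappa$ solve $(\rho-1)^2e^\rho=1+s/\gamma$, and let $j=\lceil s+\gamma\rceil$. Give ranks $2,\dots,j$ the rate $1/(\rho-1)$, and ranks $j+1,\dots,m$ the rate $y=\gamma/(m-j)$. Rank $1$ receives the remaining rate, which is $n-o(n)$.

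Take $\tau=\rho(\rho-1)$. Then $\gamma\tau^2=(s+\gamma)\rho^2e^{-\rho}=o(n)$, so $y\tau^2\to0$ and $y\tau\to0$. In particular, the rates are nonincreasing for large $n$, and (12) holds. Using $(s+\gamma)e^{-\rho}=\gamma(\rho-1)^2$, we get
$$w(\tau)\ge(j-1)(1-e^{-\rho})+\gamma\tau-\tfrac12\gamma y\tau^2\ge s+\rho\gamma-o(\gamma),$$
$$w'(\tau)\ge\frac{(j-1)e^{-\rho}}{\rho-1}+\gamma e^{-y\tau}\ge\rho\gamma-o(\gamma).$$
By (3), $d^*\ge(1-o(1))\rho\gamma$. By (12), $g\sim\gamma$ and $g\ge\gamma$, and the latter gives $r\le\rho$. With Theorem 3(i), we obtain $d^*\sim rg$. Part (i) completes the proof. ∎

### G. Proofs of the Corollaries

*Proof of Corollary 1.* At full load, $k=g$ and $G=(1+\mu)g$. Put $\delta=\kappa-1$, $p=1/(1+\mu)$ and $r_1=1+p\delta$, so that $r_1G=(\kappa+\mu)g$. Since $\delta^2=e^{-\kappa}$ and $\delta>e^{-1}$, convexity of the exponential gives
$$(r_1-1)(r_1G-g)/g=p\delta^2+(1-p)\delta\ge pe^{-\kappa}+(1-p)e^{-1}\ge e^{-r_1}.$$
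Thus $r\le r_1$. By Theorem 3, $d^*\le(\kappa+2\nu)g$ for all $\nu$, and $d^*\le(1+2\nu)g$ for $\nu\ge0.54$.

For any $\eta>0$, we have $\sqrt{g\log n}\le\eta g+\eta^{-1}\log n$. So Theorem 2 gives the upper bounds. The lower bounds follow from Theorems 4 and 5(ii), with $s=0$ and $\gamma=n^{3/4}$. ∎

*Proof of Corollary 2.* Equation (4) implies $(r-1)^2G\le k$. Hence $d^*\le G+\sqrt{Gk}=O(s+g)$. If $s=O(\sqrt n)$, then $g=\Omega(\sqrt n)$ by Lemma 1(a), and Theorem 2 gives $d=O(g)$.

Now let $\sqrt n\ll s\ll n$. For $\nu>0$, Theorem 4 with $\gamma=\sqrt n$ gives $g=O(\sqrt n)$ and $d^{\mathcal A}=\Omega(s)$. For $\nu=0$, Theorem 5(ii) applies with $\gamma=s^{1/2}n^{1/4}$. Then $s/g\to\infty$, so $r\to\infty$. ∎

*Proof of Corollary 3.* Write $\zeta=\sum_{i\ge1}i^{-\beta}$. For $1\ll j\ll n$, we have $F(j)\sim nj^{1-\beta}/((\beta-1)\zeta)$. Hence
$$g_0\sim\Big(\frac{n}{(\beta-1)\zeta}\Big)^{1/\beta}.$$
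Lemma 1 and Corollary 2 give the orders of $g$ and $d$. If $\beta<2$, Lemma 1 also gives $g\sim g_0$.

For $\nu=0$ and fixed $\tau$, Riemann sums give
$$w(\tau)\sim\Gamma(1-1/\beta)(n\tau/\zeta)^{1/\beta},\qquad w'(\tau)\sim w(\tau)/(\beta\tau).$$
By monotonicity, $\tau^*\to1/\beta$ and $d^*\sim\Gamma(1-1/\beta)(n/(\beta\zeta))^{1/\beta}$. Now apply Theorem 5(i). ∎

## V. Related Work

The closest work is [1], which introduced the model and both policies. Its guarantees for MYOPIC are order bounds for Zipf demand at a fixed load below one. Placement with known demand in related systems is studied in [8], [9], [10]. In particular, [10] proves fluid-scale optimality at all loads for a fixed catalog. Replication driven by observed losses is studied in [11]. We know of no earlier analysis of MYOPIC at full load, and of no distribution-free comparison of it with GENIE.

The functions $w$ and $w'$ come from the working-set theory of Denning and Schwartz [2]. The characteristic-time approximation of Fagin [12] and Che, Tung and Wang [13] solves $w(\tau)=h$ for a cache of given size $h$. In (2), the size itself depends on the miss rate. Jelenković [14] computed the asymptotic ratio of LRU to the best static cache under Zipf demand. The limit in Corollary 3 is the $\beta$-th root of his constant.

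The idea that extra memory makes simple replacement rules competitive is due to Franaszek and Wagner [15] for independent requests, and to Sleator and Tarjan [16] for arbitrary ones. Here the extra memory is produced by the deferrals themselves. Kumar, Levin, Naor and Panigrahi [17] recently bounded the ratio of LRU to the offline optimum under independent requests, in terms of an entropy of the distribution. Koutsoupias and Papadimitriou [18] proved a different minimax property of LRU, for a cache of fixed size and an adversary whose request probabilities are capped. Carlsson and Eager [19] analyze timer policies when storage is rented per unit time. Identity (1) plays a role similar to such a rent.

Assigning service durations in order of admission, as in Theorem 1, is a standard device for comparing queues [20]. The negative dependence in Lemma 3 is due to Borcea, Brändén and Liggett [4], and the extension to particle removal appears in [5].

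## VI. Conclusions

MYOPIC does not need spare servers to stay close to GENIE. At full load, its own deferrals free enough servers to keep it within a factor that depends only on $\nu$, for every popularity distribution. For $\nu\ge0.54$, its competitive ratio $1+2\nu$ is the best that any blind policy can achieve.

For $0<\nu<0.54$, we have shown only that the ratio of MYOPIC and the best blind ratio both lie between $1+2\nu$ and $\kappa+2\nu$. Their exact values remain open.
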